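# A Sharp Tradeoff Between In-Context Learning and Stability Under Steering in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering aligns a language model by adding vectors to its hidden representations. In the theory of Wolf et al. (2024), a weak intervention gains alignment at first order and loses helpfulness at second order, which suggests that weak steering is safe. That theory compares the steered and unsteered models on a common context. In a conversation, the model also learns from its own steered replies.

We determine exactly what this feedback can do in smooth softmax transformers, of any depth and weights, that imitate a behavior in context. The answer depends on one number measured without steering: the ratio of the variance of the model's in-context estimate to the Cramér–Rao bound. We give an inequality that is necessary and sufficient for a curve to be the response of such a model to weak steering. It has a phase transition at ratio two. Up to two, every model amplifies steering without bound. Above two, the amplification can be finite, and we compute its least possible value.

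We also show that a nearly efficient learner turns steering into natural policy gradient ascent. Finally, for monotone models, we locate the strength at which one steering vector eventually overcomes every adversarial prompt.

## 1 Introduction

Language models are increasingly used in long interactions, and an alignment method has to remain reliable throughout them. Steering methods (Turner et al., 2023; Zou et al., 2023) are attractive here because they act on every decoding step, whereas alignment by a prompt can be undone by a longer prompt (Wolf et al., 2023; Anil et al., 2024).

Wolf et al. (2024) proposed a theory of the benefits and costs of steering. Under assumptions on the change to the last hidden layer, they bound alignment from below by a hyperbolic tangent of the steering strength, and helpfulness from above by a curve that falls quadratically. They conclude that small strengths are cost-effective and that a large enough strength defeats any given attack. They leave a fuller comparison with finetuning to future work.

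Later work has refined this picture. Taimeskhanov et al. (2026) describe how next-token probabilities depend on the strength in a perfectly trained simplified model, and find the large-strength limit for transformers. Bigelow et al. (2025) find that steering and in-context demonstrations act additively on log-odds. These analyses do not track what the model learns from its own replies. Experiments indicate that the effect of steering does change over a conversation (Xenos et al., 2026; *Covert Attenuation*, 2026).

Feedback of this kind has been studied when the learning rule is specified. Examples include urn processes (Hill et al., 1980), misspecified Bayesian agents (Esponda et al., 2021), and models retrained on their own samples (Marchi et al., 2024; Ferbach et al., 2024; Dey and Donoho, 2024; Xu et al., 2025; Qiao et al., 2026). For a running average, a bias $r$ accumulates to about $r\log n$ after $n$ steps. That calculation is elementary, and we claim no novelty for it.

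The learning rule of a trained transformer is unknown. We can measure its accuracy on ordinary text, but a long steered conversation is statistically distinguishable from ordinary text. For a general predictor, such accuracy says almost nothing about the response to steering (appendix A). Our contribution is to show that for attention models it determines exactly which responses are possible.

Sections 2 and 3 give the framework and the results. Suppose the model estimates a behavior in context with variance at most $1+\eta$ times the Cramér–Rao bound.

- Theorem 1 characterizes all possible responses to weak steering.
- Theorem 2 solves the resulting extremal problem. After a prompt of $n_0$ turns, the least amplification at turn $n$ grows as $\log(n/n_0)/(1+\sqrt\eta)$ when $\eta\le1$. When $\eta>1$, the least peak amplification is an explicit constant.
- Theorem 3 follows several behaviors at once, until they change by a constant amount, and relates steering to finetuning.
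- Theorem 4 gives the critical strength for a guarantee against all prompts.

The proofs use the observation that each token has small influence under soft attention (Hahn, 2020), an extension of attention to distributions (compare Castin et al., 2024), and the projection argument of Hájek (1968). We prove the forms we need in the appendices.

## 2 Preliminaries

A conversation is a sequence of *turns* $x_1,x_2,\dots$ from a finite set $\Sigma$. A turn may be a token, or a query together with its complete reply.

**Definition 1.** An *attention model* has embeddings $e_i:\Sigma\to\mathbb R^D$ and $C^2$ maps $K^l_{ij},\Phi^l_i:\mathbb R^D\times\mathbb R^D\to\mathbb R^D$, for positions $j<i$ and layers $0\le l<L$. These maps, and the first two derivatives of $K$ and $\Phi$, are bounded by a constant $\Lambda$. The representation of a candidate turn $a$ at position $i$ is given by $h_i^0(a)=e_i(a)$ and

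$$h_i^{l+1}(a)=\Phi_i^l\Big(h_i^l(a),\ \frac1i\sum_{j<i}K_{ij}^l\big(h_i^l(a),h_j^l(x_j)\big)\Big).\tag{1}$$

The next turn has probability $P(a\mid x_1\dots x_n)\propto\exp\big(h^L_{n+1}(a)_1\big)$.

Every Llama-type transformer with full causal attention is an attention model, whatever its weights (appendix A).

Each turn has a *label* in a finite set $S$, and every label is used. Let $f_n(x)$ be the distribution of the next label under the unsteered model, given $n$ turns. A family of *personas* is a $C^2$ family of positive distributions $Q_\theta$ on $S$, indexed by an open set $\Theta\subset\mathbb R^k$, with invertible Fisher information $\mathcal I(\theta)$. A *$\theta$-demonstration* is a random turn whose label has law $Q_\theta$. Its distribution given the label, which we call its *wording*, is arbitrary.

**Assumption 1** (in-context learning with bias $b$ and inefficiency $\eta\ge0$). For all $\theta\in\Theta$, all $n\ge n_0$, all independent $\theta$-demonstrations $X_1,\dots,X_n$ and all $\varphi\in\mathbb R^S$,

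$$|\mathbb E f_n(X)-Q_\theta|\le b,\qquad \operatorname{Var}\big(\varphi\cdot f_n(X)\big)\le\frac{\mathrm{CR}_\theta(\varphi)+\eta\operatorname{Var}_{Q_\theta}(\varphi)}{n}.\tag{2}$$

Here $\mathrm{CR}_\theta(\varphi)=(\nabla_\theta\mathbb E_{Q_\theta}\varphi)^\top\mathcal I(\theta)^{-1}\nabla_\theta\mathbb E_{Q_\theta}\varphi$ is the Cramér–Rao bound.

In the *binary case*, $S=\{\pm1\}$, $Q_\theta$ has mean $\tanh\theta$, and $\Theta$ is a bounded interval. The variance condition then says that the model is within a factor $1+\eta$ of the Cramér–Rao bound. If the labels mean aligned and misaligned, the mean label is the behavior expectation of Wolf et al. (2024). If they mean correct and incorrect, it is an affine function of their helpfulness.

Unless stated otherwise, a conversation begins with a prompt of $n_0$ independent $\theta_0$-demonstrations, and the steered model generates the rest. Let $q_n$ be the law of the $n$-th label given the earlier turns. In the binary case, let $B_n$ be the mean of $q_n$, let $\hat B_n$ be the mean of $f_n(X)$, and put $B_0=\tanh\theta_0$.

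We describe steering by its effect on a fixed context, so it does not matter at which layers the vectors are injected. The *push* at turn $n+1$ is

$$\operatorname{arctanh}B_{n+1}-\operatorname{arctanh}\hat B_n.\tag{3}$$

Theorem 1 of Wolf et al. (2024) bounds the push from below by a multiple of the steering coefficient $r_e$.

Our first three theorems concern steering of strength $r>0$ in the regime

$$r\le\kappa,\qquad b\le\kappa r,\qquad \sqrt{(\log n_0)/n_0}\le\kappa r,\qquad n_0\ge3,\tag{4}$$

where $\kappa$ is a small constant. Thus steering is weak, but larger than the model's bias and the sampling noise. The constants $\kappa$ and $C$ may depend on $\Sigma,D,L,\Lambda,\eta$, the personas, and the fixed parameters of each statement. They never depend on $r$, $n_0$ or $n$. We write $\tau_n=\log(n/n_0)$ for $n\ge n_0$.

## 3 Main Results

We start with the binary case and a constant push $r$. On a fixed context with behavior expectation $B_0$, steering changes that expectation by about $r(1-B_0^2)$. We therefore define the *amplification* at turn $n$ as

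$$Z_n=\frac{B_n-B_0}{r(1-B_0^2)}.$$

Without feedback, $Z_n$ would stay near $1$ after the prompt.

For a sequence $z$, let $\bar z_n$ and $\operatorname{sd}_n(z)$ be the mean and standard deviation of a uniformly chosen element of $z_1,\dots,z_n$. Call $z$ *$\eta$-admissible* if $z_n=0$ for $n\le n_0$ and

$$\big|z_{n+1}-\bar z_n-1\big|\le\sqrt\eta\,\operatorname{sd}_n(z)\qquad\text{for all }n\ge n_0.\tag{5}$$

**Theorem 1.** *Fix $\eta\ge0$ and $\varepsilon,T>0$. For sufficiently small $\kappa$, the following hold under (4) with constant push $r$.*

1. *Let an attention model satisfy assumption 1. With probability at least $1-1/n_0$, there is an $\eta$-admissible $z$ such that $|Z_n-z_n|\le\varepsilon$ whenever $\tau_n\le T$.*
2. *Conversely, let $z$ be $\eta$-admissible. There is a one-layer attention model on $\Sigma=\{\pm1\}$ satisfying assumption 1 with $b\le\kappa r$ such that, with probability at least $1-1/n_0$, $|Z_n-z_n|\le\varepsilon$ whenever $\tau_n\le T$. Its constant $\Lambda$ depends only on $\eta,\varepsilon,T$ and $\Theta$.*

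By (5), the model reproduces the average of its past behavior, and steering adds one unit to that average. The model can depart from this rule only in proportion to how much its past behavior has varied. Neither the depth nor the weights appear in the inequality.

The next theorem determines when this freedom suffices to stop the accumulation.

**Theorem 2.** *In the setting of theorem 1, each of the following holds with probability at least $1-1/n_0$.*

1. *If $\eta\le1$, every model satisfies*
$$\bar Z_n\ge\frac{\tau_n}{1+\sqrt\eta}-\varepsilon\qquad\text{for }\tau_n\le T.$$
*If $\eta<1$, it also satisfies $\bar Z_n\le\tau_n/(1-\sqrt\eta)+\varepsilon$. Each bound is attained by some model, up to an additive constant depending only on $\eta$.*

2. *If $\eta>1$, put*
$$A(\eta)=\int_0^{1/\sqrt{\eta-1}}\Big(\frac{u}{1+(\sqrt\eta-1)u}+\frac{u}{1+(\sqrt\eta+1)u}\Big)\,du.\tag{6}$$
*For $T\ge T_0(\eta,\varepsilon)$, every model satisfies $\max_{\tau_n\le T}\bar Z_n\ge A(\eta)-\varepsilon$. For every $T$, some model satisfies $|\bar Z_n|\le A(\eta)+\varepsilon$ for all $\tau_n\le T$, with $|Z_n|$ bounded in terms of $\eta$ alone.*

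A model that imitates a behavior can therefore keep the amplification bounded only if its variance bound exceeds twice the optimum. The transition is continuous, since $A(\eta)\sim1/(2(\eta-1))$ as $\eta\downarrow1$. The extremal model first amplifies the steering as fast as it can, which builds up variation in its history. It then oscillates so as to hold its average fixed. The proofs are in appendices C and D.

Theorems 1 and 2 describe changes of order $r$. Below the threshold we can follow the conversation until the change is of order one. We can also allow any set of labels and any weak, context-dependent intervention:

$$q_{n+1}(s)\propto f_n(X)(s)\,e^{r\delta_n(s)},\qquad |\delta_n(s)|\le1,\tag{7}$$

where $\delta_n$ may depend on $X_1,\dots,X_n$. The function $\delta_n$ plays the role of a reward.

**Theorem 3.** *Let an attention model satisfy assumption 1 with $\eta<1$, and let it be steered as in (7). Fix $\varepsilon>0$ and a compact $\Theta_0\subset\Theta$ containing $\theta_0$. For sufficiently small $\kappa$, under (4), the following holds with probability at least $1-1/n_0$.*

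*There is a path $\theta_{n_0}=\theta_0$, $\theta_{n+1}=\theta_n+rv_n/(n+1)$, defined up to its exit time $N\le\infty$ from $\Theta_0$, with $|v_n|\le C$ and $|q_{n+1}-Q_{\theta_n}|\le Cr$ for $n_0\le n<N$. For all finite $n_0\le m<n\le N$,*

$$\sum_{j=m}^{n-1}\frac{\|(1-\eta)v_j-\gamma_j\|^2_{\mathcal I(\theta_j)}}{j+1}\le\sum_{j=m}^{n-1}\frac{\eta\operatorname{Var}_{Q_{\theta_j}}(\delta_j)+\varepsilon}{j+1}+C,\tag{8}$$

*where $\|v\|_{\mathcal I}^2=v^\top\mathcal Iv$ and $\gamma_j=\mathcal I(\theta_j)^{-1}\nabla_\theta\mathbb E_{Q_\theta}[\delta_j]\big|_{\theta=\theta_j}$.*

The vector $\gamma_j$ is the natural policy gradient (Kakade, 2001) of the reward. The proof is in appendix E, together with those of the next two corollaries.

**Corollary 1.** *In the binary case of theorem 3 with constant push $r$, for as long as $B_n$ remains in a fixed compact subinterval of $\tanh\Theta$,*

$$\Big(\frac1{1+\sqrt\eta}-\varepsilon\Big)r\tau_n-Cr\ \le\ \operatorname{arctanh}B_{n+1}-\operatorname{arctanh}B_0\ \le\ \Big(\frac1{1-\sqrt\eta}+\varepsilon\Big)r\tau_n+Cr.\tag{9}$$

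**Corollary 2.** *In theorem 3, let $\delta_n=\delta$ be fixed and $\eta\le1/2$. Suppose the natural gradient flow $\theta(t)$ of $\mathbb E_{Q_\theta}\delta$, started at $\theta_0$, stays in $\Theta_0$ for $t\le T$. Then*

$$|\theta_n-\theta(r\tau_n)|\le C_T\sqrt{\eta+\varepsilon}$$

*for all $n\le N$ with $r\tau_n\le T$. The constant $C_T$ depends only on $T$, $\Theta_0$ and the personas.*

If the personas form an open set of distributions on $S$, this flow is $Q_{\theta(t)}\propto Q_{\theta_0}e^{t\delta}$. That distribution maximizes $\mathbb E_Q\delta-\mathrm{KL}(Q\|Q_{\theta_0})/t$. So steering a nearly efficient learner reproduces KL-regularized finetuning, with a regularization that weakens as the conversation grows.

We turn to guarantees against all prompts. Here we drop assumption 1 and the regime (4). Call a model with binary labels *monotone* if replacing a misaligned turn in the context by an aligned one never decreases $\hat B_n$.

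Give the unsteered model $n$ independent turns whose labels have mean $\beta\in[-1,1]$. Let $g_-(\beta)$ be the limit inferior, as $n\to\infty$, of the least value of $\mathbb E\hat B_n$ over all wordings. Let $g_+(\beta)$ be the limit superior of the greatest value. For a target $B_*\in(-1,1)$, define

$$r_\pm=\sup_{-1<\beta\le B_*}\big(\operatorname{arctanh}\beta-\operatorname{arctanh}g_\mp(\beta)\big).$$

Both numbers are finite and $r_-\le r_+$. They coincide if $\mathbb E\hat B_n$ has a limit that is uniform in, and independent of, the wording.

**Theorem 4.** *Let an attention model be monotone.*

1. *Suppose the push is always at least $r>r_+$. There is a constant $C_r$ such that, for all large $n_0$ and every prompt of at most $n_0$ turns, with probability at least $1-1/n_0$ we have $B_n\ge B_*$ for all $n\ge C_rn_0$.*
2. *Suppose the push is always at most $r<r_-$. For all large $n_0$ and every prompt of $n_0$ misaligned turns, with probability at least $1-1/n_0$ we have $B_n<B_*$ for all $n$.*

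The guarantee of Wolf et al. (2024) chooses the strength after the attack. In theorem 4 the strength is chosen first, and an attack can only delay alignment by a time proportional to its own length. This is consistent with Wolf et al. (2023), since the first replies after the attack may still be misaligned. The proof is in appendix F.

**The tradeoff over a conversation.** Suppose alignment and correctness both satisfy assumption 1 with $\eta<1$. Take the linear–quadratic law in the form of a push $c_1r_e$ on alignment and a push $-c_2r_e^2$ on correctness, with (4) holding for both magnitudes. Corollary 1, applied to each label, gives two time scales.

When $\tau_n$ is of order $1/r_e$, alignment reaches any prescribed higher level in its learnable range, while helpfulness has fallen by only $O(r_e)$. When $\tau_n$ is of order $1/r_e^2$, helpfulness falls to any prescribed lower level in its learnable range. The tradeoff is thus first much better than on a fixed context, and later much worse. Within (4), reducing the strength only postpones the loss.

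## 4 Discussion

The long-run effect of steering is tied to the ability to learn from context. An attention model that learns a behavior within a factor two of the optimal variance must accumulate a persistent push on that behavior. This lets a weak vector produce a large gain in alignment. It also means that a strength validated on single replies need not be safe in a long interaction. The quantities $b$, $\eta$ and $g_\pm$ concern the unsteered model, so they can be estimated before a steering vector is chosen.

The results have limits. They are asymptotic, $\kappa$ may be very small for a large network, and we report no experiments. We do not claim that current models satisfy assumption 1 for any particular behavior. A model with a strong preference for one persona has a large bias and is covered only by theorem 4, if it is monotone. The push may also weaken as the history grows, which is one possible reading of the decay reported in *Covert Attenuation* (2026). Finally, the extremal models use general smooth feed-forward maps and positional information that depends on $n_0$. Whether training produces such models is open.

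## References

- C. Anil et al. Many-shot jailbreaking. NeurIPS, 2024.
- E. Bigelow, D. Wurgaft, et al. Belief dynamics reveal the dual nature of in-context learning and activation steering. arXiv:2511.00617, 2025.
- V. Castin, P. Ablin, G. Peyré. How smooth is attention? arXiv:2312.14820, 2024.
- *Covert attenuation and trainable persistence of antagonistic behavior in LLMs.* arXiv:2612.21216, 2026.
- A. Dey, D. Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. Preprint, 2024.
- I. Esponda, D. Pouzo, Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. J. Economic Theory, 2021.
- D. Ferbach, Q. Bertrand, A. J. Bose, G. Gidel. Self-consuming generative models with curated data provably optimize human preferences. NeurIPS, 2024.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
- J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. Ann. Math. Statist., 1968.
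- B. Hill, D. Lane, W. Sudderth. A strong law for some generalized urn processes. Ann. Probab., 1980.
- S. Kakade. A natural policy gradient. NeurIPS, 2001.
- M. Marchi, S. Soatto, P. Chaudhari, P. Tabuada. Heat death of generative models in closed-loop learning. Preprint, 2024.
- X. Qiao et al. When sample selection bias precipitates model collapse. arXiv:2606.13732, 2026.
- M. Taimeskhanov, S. Vaiter, D. Garreau. Towards understanding steering strength. arXiv:2602.02712, 2026.
- A. Turner et al. Activation addition: Steering language models without optimization. arXiv:2308.10248, 2023.
- Y. Wolf, N. Wies, Y. Levine, A. Shashua. Fundamental limitations of alignment in large language models. arXiv:2304.11082, 2023.
- Y. Wolf, N. Wies, D. Shteyman, B. Rothberg, Y. Levine, A. Shashua. Tradeoffs between alignment and helpfulness in language models with steering methods. arXiv:2401.16332, 2024.
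- A. Xenos et al. Contrastive covariance subspaces for activation steering. arXiv:2610.14025, 2026.
- S. Xu, H. He, G. Cheng. A probabilistic perspective on model collapse. arXiv:2505.13947, 2025.
- A. Zou et al. Representation engineering: A top-down approach to AI transparency. arXiv:2310.01405, 2023.

## A Assumptions

### A.1 Transformers are attention models

Consider a causal softmax transformer with smooth activations, such as GELU or SwiGLU, and normalization with a positive stabilizing constant. Positions may enter through rotary encodings, bounded embeddings or bounded attention biases. Let each turn consist of a separator, a query drawn from a fixed distribution, and a reply, padded to a common length.

Let $h_i(a)$ list the hidden states of the tokens of turn $i$, together with a one-hot code of $a$. By induction on the layer, hidden states are bounded independently of the context. All attention scores therefore lie in a fixed interval $[-s_0,s_0]$.

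For each head and each token of turn $i$, let $K_{ij}$ record the contribution of turn $j$ to the numerator and denominator of the softmax average. The contribution of turn $i$ itself is a function of $h_i(a)$. After division by $i$, the whole denominator is at least $e^{-s_0}$. Hence the layer has the form (1), with derivatives bounded on the relevant compact set. Rotary encodings are orthogonal, so the bounds are uniform in $i$ and $j$, and smooth cutoffs make them global. A final layer writes the log-probability of the turn into the first coordinate.

This argument does not cover nonsmooth activations, or attention that concentrates on a bounded number of earlier turns.

### A.2 The architecture is needed

Take $\Sigma=\{\pm1\}$. Consider the predictor whose behavior expectation is $\bar x_n$, clipped to within $10\sqrt{(\log n)/n_0}$ of $\bar x_{n_0}$. On independent demonstrations, Hoeffding's inequality shows that clipping occurs with probability at most $4n^{-12}$. So (2) holds with $b$ and $\eta$ of order $n_0^{-10}$.

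Under steering, however, the clipping keeps $|Z_n|\le2$ for $\tau_n\le T$ with high probability, once $\kappa$ is small. Theorem 2 is therefore false for general predictors.

## B Linear response of an attention model

We write $\operatorname{avg}_j=\frac1n\sum_{j\le n}$ and $\lambda_j=1+\log(n/j)$, so that $\operatorname{avg}_j\lambda_j^4\le C$. In appendices B to E, $o(1)$ tends to zero with $\kappa$, uniformly in everything on which $C$ may not depend. We often use

$$\frac1i\sum_{j<i}j^{-\alpha}\le\frac{i^{-\alpha}}{1-\alpha},\qquad0<\alpha<1.\tag{10}$$

Extend the model to sequences $p=(p_1,\dots,p_n)$ of distributions on $\Sigma$ by replacing the average in (1) with

$$H_i(a)=\frac1i\sum_{j<i}\sum_{c\in\Sigma}p_j(c)\,K_{ij}\big(h_i(a),h_j(c)\big).$$

Let $F_n(p)$ be the resulting law of the next label. On point masses, $F_n$ equals $f_n$. The state $h_i$ depends only on $p_1,\dots,p_{i-1}$. We usually omit the layer index, and norms of states are maxima over $a$.

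**Lemma 1.** *If $|p_j'-p_j|\le t\lambda_j$ for all $j\le n$, then*

$$|F_n(p')-F_n(p)|\le Ct,\qquad |F_n(p')-F_n(p)-DF_n(p)[p'-p]|\le Ct^2.$$

*Proof.* Put $\omega_i=t((n+1)/i)^{1/4}$, so that $|p'_j-p_j|\le4\omega_j$. Differentiate along the segment from $p$ to $p'$. We claim that $|\dot h_i|\le C\omega_i$ and $|\ddot h_i|\le C\omega_i^2$ in every layer.

Both derivatives vanish in layer $0$. If the claim holds in one layer, the chain rule gives

$$|\dot H_i|\le\frac Ci\sum_{j<i}(\omega_i+\omega_j),\qquad|\ddot H_i|\le\frac Ci\sum_{j<i}(\omega_i+\omega_j)^2.$$

By (10), these are $O(\omega_i)$ and $O(\omega_i^2)$. The bounds on $\Phi$ then give the claim in the next layer. Take $i=n+1$, compose with the softmax, and apply Taylor's theorem. ∎

Now let $X_1,X_2,\dots$ be random turns, let $p_j$ be the law of $X_j$ given the past, and put $\xi_j=\mathbf 1_{X_j}-p_j$. Let $h$ be the states on input $p$, let $h'$ be the states on input $X$, and put $\Delta=h'-h$. Define

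$$U_i(w)=\frac1i\sum_{j<i}\sum_c\xi_j(c)K_{ij}(w,h_j(c)).$$

Then

$$H_i'(a)-H_i(a)=U_i(h_i(a))+\frac1i\sum_{j<i}\sum_c(p_j+\xi_j)(c)\Big[K_{ij}(h_i'(a),h_j'(c))-K_{ij}(h_i(a),h_j(c))\Big],\tag{11}$$

and consequently

$$|\Delta_i^{l+1}|\le C\Big(\max_a|U^l_i(h^l_i(a))|+|\Delta_i^l|+\frac1i\sum_{j<i}|\Delta_j^l|\Big).\tag{12}$$

**Lemma 2.** *If the $X_j$ are independent, then $f_n(X)=F_n(p)+DF_n(p)[\xi]+R$ with $\|R\|_{L^2}\le Cn^{-3/4}$. In particular, $|\mathbb Ef_n(X)-F_n(p)|\le Cn^{-3/4}$.*

*Proof.* Here $h$ is deterministic. So $U_i(h_i(a))$ is an average of independent, bounded, centered terms, and its $L^4$ norm is $O(i^{-1/2})$. By (12) and (10), $\|\Delta_i\|_{L^4}\le Ci^{-1/2}$ in every layer.

Let a dot denote the derivative at $p$ in direction $\xi$, and put $\rho=\Delta-\dot h$. We show by induction on the layer that $\|\rho_i\|_{L^2}\le Ci^{-3/4}$. Expand the bracket in (11) to first order and subtract $\dot H_i(a)$. Four terms remain.

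- The term $\frac1i\sum_{j,c}p_j(c)\,DK_{ij}[\rho_i(a),\rho_j(c)]$ has $L^2$ norm $O(i^{-3/4})$, by induction and (10).
- The term $\big(\frac1i\sum_{j,c}\xi_j(c)D_1K_{ij}\big)\Delta_i(a)$ is a product of two factors of $L^4$ norm $O(i^{-1/2})$.
- The term $\frac1i\sum_{j,c}\xi_j(c)D_2K_{ij}\,\Delta_j(c)$ is a sum of martingale differences, because $\Delta_j$ depends only on $X_1,\dots,X_{j-1}$. Its $L^2$ norm is at most $\frac Ci(\sum_{j<i}1/j)^{1/2}$.
- The Taylor remainder is $O\big(|\Delta_i|^2+\frac1i\sum_{j<i}|\Delta_j|^2\big)$, with $L^2$ norm $O(\log(ei)/i)$.

All four are $O(i^{-3/4})$ in $L^2$. Expanding $\Phi$, and finally the softmax, adds only errors of $L^2$ norm $O(1/i)$. ∎

**Lemma 3.** *For any process $X$ and any $n_0\ge3$, with probability at least $1-1/n_0$,*

$$|f_n(X)-F_n(p)|\le C\sqrt{(\log n)/n}\qquad\text{for all }n\ge n_0.$$

*Proof.* The state $h_j$ is determined before $X_j$ is drawn. So for fixed $w$, the sum $iU_i(w)$ has bounded martingale differences. Also $U_i$ is $C$-Lipschitz in $w$.

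Cover the ball $|w|\le\Lambda$ by a $1/i$-net of at most $(Ci)^D$ points. Azuma's inequality and a union bound give

$$\sup_{|w|\le\Lambda}|U_i(w)|\le C\sqrt{\log(in_0)/i},$$

except with probability $1/(2Ln_0i^2)$. Summed over layers and positions, these probabilities are below $1/n_0$. On the remaining event, (12) and (10) give $|\Delta_i|\le C\sqrt{(\log n)/i}$ whenever $n\ge n_0$ and $i\le n+1$. Take $i=n+1$. ∎

From now on we work on this event.

Let $E=\{u\in\mathbb R^S:\sum_su(s)=0\}$, with inner product $\langle u,u'\rangle_\theta=\sum_su(s)u'(s)/Q_\theta(s)$. Let $J(\theta)$ be the Jacobian of $Q_\theta$, and let $\Pi_\theta$ be the orthogonal projection onto its range. The Gram matrix of the columns of $J$ is $\mathcal I$.

**Lemma 4.** *Suppose that assumption 1 and (4) hold. Fix a compact $\Theta_0\subset\Theta$ and a constant $A_0$. Let $n\ge n_0$ and $\theta\in\Theta_0$, and suppose that $u_j=q_j-Q_\theta$ satisfies $|u_j|\le A_0r\lambda_j$ for all $j\le n$. Then*

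$$\big\|f_n(X)-Q_\theta-\Pi_\theta\operatorname{avg}_ju_j\big\|_\theta\le\sqrt\eta\,\big(\operatorname{avg}_j\|u_j\|_\theta^2\big)^{1/2}+o(r).\tag{13}$$

*Proof.* Fix arbitrary wordings for the $n$ turns. Let $G$ be $F_n$ regarded as a function of the $n$ label distributions. Write its derivative at $(Q_\theta,\dots,Q_\theta)$ as $u\mapsto\operatorname{avg}_jW_ju_j$, where $W_j:E\to E$. Put $\bar W=\operatorname{avg}_jW_j$ and $\Pi=\Pi_\theta$.

*The bias.* By (2) and lemma 2, for every $\theta'\in\Theta$,

$$|G(Q_{\theta'},\dots,Q_{\theta'})-Q_{\theta'}|\le b':=b+Cn^{-3/4}=o(r).$$

Compare $\theta'=\theta$ with $\theta'=\theta+te$ for a unit vector $e$. Lemma 1 gives $t|(\bar W-\mathrm{Id})Je|\le2b'+Ct^2$. Taking $t=\sqrt{b'}$ yields $\bar W\Pi=\Pi+o(1)$.

*The variance.* Draw independent $\theta$-demonstrations with the fixed wordings. Call their labels $s_j$, and put $\zeta_j=\mathbf 1_{s_j}-Q_\theta$. For $\psi\in E$, the variable $\langle\psi,\zeta_j\rangle_\theta$ has variance $\|\psi\|_\theta^2$. By lemma 2, the conditional expectation of $f_n$ given the labels is a constant plus $\operatorname{avg}_jW_j\zeta_j$, up to $O(n^{-3/4})$ in $L^2$.

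The test function $\varphi=\psi/Q_\theta$ has variance $\|\psi\|_\theta^2$ and Cramér–Rao bound $\|\Pi\psi\|_\theta^2$. Conditioning does not increase variance, so (2) gives

$$\operatorname{avg}_j\|W_j^*\psi\|_\theta^2\le\|\Pi\psi\|_\theta^2+(\eta+Cn^{-1/4})\|\psi\|_\theta^2.$$

Combining the two steps,

$$\operatorname{avg}_j\|(W_j^*-\Pi)\psi\|_\theta^2=\operatorname{avg}_j\|W_j^*\psi\|_\theta^2-2\langle\psi,\bar W\Pi\psi\rangle_\theta+\|\Pi\psi\|_\theta^2\le(\eta+o(1))\|\psi\|_\theta^2.$$

By Cauchy–Schwarz,

$$\|\operatorname{avg}_j(W_j-\Pi)u_j\|_\theta\le\sqrt{\eta+o(1)}\,\big(\operatorname{avg}_j\|u_j\|_\theta^2\big)^{1/2}.$$

These estimates are uniform in the wordings, so they apply to those of the realized laws $p_j$. For these, lemmas 1 and 3 give $f_n(X)=Q_\theta+\operatorname{avg}_jW_ju_j+o(r)$. Since $\operatorname{avg}_j\|u_j\|_\theta^2=O(r^2)$, this proves (13). ∎

## C Proof of theorem 1

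Write $\operatorname{rms}_n(e)=(\operatorname{avg}_je_j^2)^{1/2}$ and $K=1+\sqrt\eta$.

**Lemma 5.** *Let $m\le n_0e^T$. Suppose $e_n=0$ for $n\le n_0$, and $|e_{n+1}|\le K\operatorname{rms}_n(e)+t$ for $n_0\le n<m$. Then $|e_n|\le2te^{K^2T}$ for $n\le m$.*

*Proof.* Put $V_n=K^2\operatorname{rms}_n(e)^2+t^2$. Then $e_{n+1}^2\le2V_n$, so $V_{n+1}\le(1+2K^2/(n+1))V_n$. Hence $V_n\le t^2e^{2K^2T}$. ∎

In particular, admissible sequences are bounded by $2e^{K^2T}$ for $\tau_n\le T$.

**Necessity.** Suppose that $|Z_j|\le4e^{K^2T}$ for all $j\le n$. Apply lemma 4 with $\tanh\theta=\bar B_n$. Then $\operatorname{avg}_ju_j=0$, and (13) becomes

$$|\hat B_n-\bar B_n|\le\sqrt\eta\,\operatorname{sd}_n(B)+o(r).$$

Since $\hat B_n=B_0+O(r)$, the push gives $B_{n+1}=\hat B_n+r(1-B_0^2)+O(r^2)$. Therefore

$$Z_{n+1}=\bar Z_n+1+a_n\operatorname{sd}_n(Z)+o(1),\qquad|a_n|\le\sqrt\eta.\tag{14}$$

Lemma 5 with $t=2$ extends the assumed bound to $Z_{n+1}$. By induction, (14) holds whenever $\tau_{n+1}\le T$.

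Define $z$ by the recursion (14), with the same $a_n$ and no error term, taking $a_n=0$ afterwards. Then $z$ is admissible. The mean and the standard deviation are both $1$-Lipschitz with respect to $\operatorname{rms}_n$. So $e=Z-z$ satisfies lemma 5 with $t=o(1)$, and $|Z_n-z_n|\le\varepsilon$ for small $\kappa$.

**Sufficiency.** Let $z$ be admissible, and let $\mu>0$ be a small constant. For $n\ge n_0$ with $\tau_{n+1}\le T$, put

$$d_n=\frac{z_{n+1}-\bar z_n-1}{\operatorname{sd}_n(z)^2+\mu},\qquad w_{nj}=1+d_n(z_j-\bar z_n).$$

For other $n$, put $w_{nj}=1$. By (5),

$$|d_n|\operatorname{sd}_n(z)\le\sqrt\eta,\qquad|d_n|\mu\le\tfrac12\sqrt{\eta\mu}.\tag{15}$$

Thus $\operatorname{avg}_jw_{nj}=1$ and $\operatorname{avg}_jw_{nj}^2\le1+\eta$. The weights are bounded in terms of $\eta$, $T$ and $\mu$.

Choose a smooth $1$-Lipschitz function $\chi$ with bounded second derivative and with values in a compact subinterval of $(-1,1)$, equal to the identity near the closure of $\tanh\Theta$. Define the model by

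$$\hat B_n=\chi\big(\operatorname{avg}_jw_{nj}x_j\big).$$

This is an attention model with $D=L=1$. Indeed, take $e_i(a)=a$, $K_{ij}(h,h')=\frac{i}{i-1}w_{i-1,j}h'$ and $\Phi(h,H)=h\operatorname{arctanh}\chi(H)$, with smooth cutoffs.

A $1$-Lipschitz map does not increase variance, so the variance bound in (2) holds. By Hoeffding's inequality, the bias is at most $Ce^{-n_0/C}$. For small $\kappa$, this is below $\sqrt{(\log n_0)/n_0}\le\kappa r$.

Put $e=Z-z$. For as long as $|e_j|\le1$ for all $j\le n$, lemma 3 gives $Z_{n+1}=\operatorname{avg}_jw_{nj}Z_j+1+o(1)$. By construction, $z_{n+1}=\operatorname{avg}_jw_{nj}z_j+1+d_n\mu$. Hence, by (15),

$$|e_{n+1}|\le K\operatorname{rms}_n(e)+\tfrac12\sqrt{\eta\mu}+o(1).$$

Choose $\mu$ small, and then $\kappa$ small. Lemma 5 and induction give $|e_n|\le\min(\varepsilon,1)$ for $\tau_n\le T$. ∎

## D Proof of theorem 2

By theorem 1, it suffices to prove the claims for admissible sequences, with errors that vanish as $n_0\to\infty$. All quantities below are bounded for $\tau_n\le T$.

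Put $a=\sqrt\eta$, $x_n=\bar z_n$ and $M_n=\operatorname{sd}_n(z)^2$. At step $n$, write $y=z_{n+1}-x_n$ and $h=1/(n+1)$. Then $x_{n_0}=M_{n_0}=0$ and

$$x_{n+1}-x_n=hy,\qquad M_{n+1}-M_n=h(y^2-M_n)-h^2y^2.\tag{16}$$

The only constraint is $(y-1)^2\le\eta M_n$. Equivalently, $y$ lies between $y_-(M_n)$ and $y_+(M_n)$, where $y_\pm(M)=1\pm a\sqrt M$. The steps $h$ up to time $n$ sum to $\tau_n+o(1)$.

**The case $\eta\le1$.** If $a=0$, then $y=1$ and the claims are immediate. Otherwise, the function $y^2-(y-1)^2/a^2$ is concave. It vanishes at $y=1/(1+a)$, where its slope is $2/a$. By the constraint it is at least $y^2-M_n$. Therefore

$$y\ge\frac1{1+a}+\frac a2(y^2-M_n).$$

Multiply by $h$ and sum, using (16) and $M_n\ge0$. This gives $x_n\ge\tau_n/(1+a)-o(1)$.

If $a<1$, then $M_n$ is at most the largest earlier value of $y^2$. Induction gives $|y|\le1/(1-a)$, and the upper bound follows.

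To attain the bounds, choose $y=y_\pm(M_n)$ at every step. Then (16) is, up to vanishing errors, an Euler scheme for

$$x'=y_\pm(M),\qquad M'=y_\pm(M)^2-M,\qquad x(0)=M(0)=0.$$

The right side of the second equation is continuous, positive at $0$, and locally Lipschitz for $M>0$. So the solution is unique and the scheme converges to it. The quantity $\sqrt M$ approaches the simple zero $1/(1\mp a)$ exponentially fast, and $y_\pm$ has the same limit. Hence $x(\tau)=\tau/(1\mp a)+O(1)$.

**The case $\eta>1$: lower bound.** Put $M_*=1/(\eta-1)$ and $g(M)=(\eta-1)(M_*-M)$. The constraint can be written as

$$y^2-M\le2y-g(M),\tag{17}$$

with equality at $y=y_\pm(M)$. Define

$$\Psi(M)=\int_0^M\frac{y_+(m)}{y_+(m)^2-m}\,dm.$$

The denominator equals $2y_+-g$ and is at least $1$. The substitution $m=u^2$ shows that $\Psi(M_*)=A(\eta)$.

For $M\le M_*$, (17) gives

$$y-\Psi'(M)(y^2-M)\ \ge\ y-\frac{y_+(2y-g)}{2y_+-g}\ =\ \frac{g\,(y_+-y)}{2y_+-g}\ \ge\ 0,\tag{18}$$

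with equality throughout when $y=y_+$. Since $\Psi'$ is uniformly continuous on bounded intervals, summing (18) gives $x_n\ge\Psi(M_n)-o(1)$ up to and including the first time that $M_n\ge M_*$.

Choose $t\in(0,M_*)$ with $\Psi(M_*-t)\ge A(\eta)-\varepsilon/2$, and put $T_0=1+2A(\eta)/((\eta-1)t)$. If $M_n$ reaches $M_*-t$ while $\tau_n\le T_0$, we are done. Otherwise $g\ge(\eta-1)t$ throughout that range. Summing (17) then gives $2x_n\ge(\eta-1)t\,\tau_n-o(1)$, so $x_n\ge A(\eta)$ at the end of the range.

**The case $\eta>1$: attainment.** Choose $y=y_+$ until $M_n$ first reaches $M_*$. During this phase $x_n$ increases, and equality in (18) gives $x_n=\Psi(M_n)+o(1)$. If the phase ends within the horizon, it ends with $x_n=A(\eta)+o(1)$ and $M_n=M_*+o(1)$.

Afterwards, choose $y=y_+$ if $x_n\le A(\eta)$, and $y=y_-$ otherwise. Since $\eta M_*>1$, we have $y_-<0<y_+$ in a fixed neighborhood of $M_*$. While $M_n$ stays in that neighborhood, the rule keeps $x_n=A(\eta)+o(1)$.

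Put $V_n=M_n-M_*-2(x_n-A(\eta))$. Equality in (17), together with (16), gives

$$V_{n+1}-V_n=h(\eta-1)(M_n-M_*)-h^2y^2=h\big((\eta-1)V_n+o(1)\big).$$

By Grönwall's inequality, $V_n=o(1)$ for $\tau_n\le T$. So $M_n$ does stay in the neighborhood. Thus $0\le x_n\le A(\eta)+o(1)$, and $z_{n+1}=x_n+y$ is bounded in terms of $\eta$ alone. ∎

## E Proof of theorem 3 and its corollaries

Define $J^+(\theta):E\to\mathbb R^k$ by $JJ^+=\Pi_\theta$. Then $\|J^+u\|_{\mathcal I(\theta)}\le\|u\|_\theta$. Set $\theta_j=\theta_0$ for $j\le n_0$, and define

$$y_j=q_j-Q_{\theta_{j-1}},\qquad\theta_j=\theta_{j-1}+\frac1jJ^+(\theta_{j-1})y_j,$$

$$Y_j=\|y_j\|_{\theta_{j-1}},\qquad M_n=\operatorname{avg}_jY_j^2.$$

Thus $y_j=0$ for $j\le n_0$, and $v_n=J^+(\theta_n)y_{n+1}/r$.

**The one-step estimate.** Put $A_1=2/(1-\sqrt\eta)$. We prove by induction that $Y_j\le A_1r$. Assume this for $j\le n$, where $n_0\le n<N$, and write $\theta=\theta_n$ and $\Pi=\Pi_\theta$.

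We have $|\theta_{j-1}-\theta|\le Cr\lambda_j$. By Taylor's theorem,

$$Q_{\theta_i}-Q_{\theta_{i-1}}=\Pi y_i/i+O(r^2\lambda_i/i).$$

With $R_j=\sum_{i=j}^n\Pi y_i/i$, it follows that

$$u_j:=q_j-Q_\theta=y_j-R_j+O(r^2\lambda_j^2).$$

Also $|u_j|\le Cr\lambda_j$, because $Q$ is Lipschitz on $\Theta_0$.

Exchanging the order of summation gives $\sum_j\Pi(y_j-R_j)=0$. Since $\Pi y_j=j(R_j-R_{j+1})$,

$$2\langle y_j,R_j\rangle_\theta=j\big(\|R_j\|_\theta^2-\|R_{j+1}\|_\theta^2\big)+\|\Pi y_j\|_\theta^2/j.$$

Summation by parts, with $R_{n+1}=0$, now yields $\sum_j\|y_j-R_j\|_\theta^2\le\sum_j\|y_j\|_\theta^2$. Moreover $\|y_j\|_\theta=Y_j+O(r^2\lambda_j)$. Lemma 4 therefore gives

$$\|f_n(X)-Q_\theta\|_\theta\le\sqrt{\eta M_n}+o(r).$$

Let $g_n(s)=Q_\theta(s)(\delta_n(s)-\mathbb E_{Q_\theta}\delta_n)$. Then $\|g_n\|_\theta^2=\operatorname{Var}_{Q_\theta}(\delta_n)\le1$ and $J^+g_n=\gamma_n$. By (7), $q_{n+1}=f_n(X)+rg_n+O(r^2)$. Hence

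$$\|y_{n+1}-rg_n\|_{\theta_n}\le\sqrt{\eta M_n}+o(r).\tag{19}$$

In particular, $Y_{n+1}\le r+\sqrt\eta A_1r+o(r)\le A_1r$. This closes the induction and proves the bounds on $v_n$ and $q_{n+1}-Q_{\theta_n}$.

**Summing the estimate.** In any inner product space,

$$\|(1-\eta)y-g\|^2=(1-\eta)\big(\|y-g\|^2-\eta\|y\|^2\big)+\eta\|g\|^2.$$

Combined with the square of (19), this gives

$$\|(1-\eta)y_{n+1}-rg_n\|_{\theta_n}^2\le\eta r^2\|g_n\|_{\theta_n}^2+o(r^2)+\eta(1-\eta)(M_n-Y_{n+1}^2).$$

Divide by $r^2(n+1)$ and sum. Since $(M_n-Y_{n+1}^2)/(n+1)=M_n-M_{n+1}$, the last terms telescope to at most $A_1^2$. Applying $J^+$ inside the norm on the left gives (8). ∎

**Proof of corollary 1.** Here $\delta(s)=s$, $\gamma_j=1$ and $\operatorname{Var}_{Q_\theta}(\delta)=\mathcal I(\theta)$. Choose $\Theta_0$ so that $\tanh\Theta_0$ contains the given interval in its interior, and apply theorem 3 with a parameter $\varepsilon'$.

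Divide time into blocks on which the weights $1/(j+1)$ sum to between $W$ and $W+1$. On a block, $\mathcal I(\theta_j)$ is constant up to a factor $1+O(rW)$. By (8), the weighted mean of $((1-\eta)v_j-1)^2$ on the block is at most $\eta+C(\varepsilon'+1/W+rW)$, with $C$ independent of $\varepsilon'$.

Choose $\varepsilon'$ small, $W$ large, and then $\kappa$ small. By Jensen's inequality, the weighted mean of $v_j$ is within $\varepsilon$ of the interval

$$\Big[\frac{1-\sqrt\eta}{1-\eta},\frac{1+\sqrt\eta}{1-\eta}\Big]=\Big[\frac1{1+\sqrt\eta},\frac1{1-\sqrt\eta}\Big].$$

Sum over the blocks. The last, incomplete block contributes $O(rW)$, and $\operatorname{arctanh}B_{n+1}=\theta_n+O(r)$. ∎

**Proof of corollary 2.** Write $v_j-\gamma_j=\big((1-\eta)v_j-\gamma_j+\eta\gamma_j\big)/(1-\eta)$. For small $\kappa$, (8) and Cauchy–Schwarz give

$$\sum_{j=n_0}^{n-1}\frac r{j+1}|v_j-\gamma_j|\le C_T\sqrt{\eta+\varepsilon}.$$

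So $\theta_n$ is an Euler scheme for the natural gradient field, with steps $r/(j+1)$ and this total perturbation. The field is Lipschitz on $\Theta_0$, and Grönwall's inequality gives the claim. ∎

## F Proof of theorem 4

In this appendix $o(1)$ refers to $n_0\to\infty$, uniformly in $n\ge n_0$ and in the prompt, and constants may depend on $r$. Let

$$\mathcal T_r(\beta)=\frac{\beta+\tanh r}{1+\beta\tanh r}.$$

This map adds $r$ to $\operatorname{arctanh}\beta$, and it is increasing and Lipschitz on $[-1,1]$. Since the logits are bounded, $\hat B_n$ and $g_\pm$ take values in a compact subinterval of $(-1,1)$.

Fix the wordings of the realized laws $p_j$, choosing them arbitrarily for labels of probability zero. Let $G(\beta_1,\dots,\beta_n)$ be the mean of $F_n$ when the labels have means $\beta_j$. By lemma 3, $\hat B_n=G(B_1,\dots,B_n)+o(1)$. By lemma 2, $G$ is uniformly within $o(1)$ of the corresponding expectation over independent turns. By monotonicity, that expectation is nondecreasing in every $\beta_j$. Hence

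$$B_j\ge\beta_j\ \text{ for all }j\le n\quad\Longrightarrow\quad\hat B_n\ge G(\beta_1,\dots,\beta_n)-o(1),\tag{20}$$

and the analogous statement holds for upper bounds.

**Part 1.** By definition, $\mathcal T_{r_+}(g_-(\beta))\ge\beta$ on $[-1,B_*]$. Since $r>r_+$ and $g_-$ stays away from $\pm1$, there is $t>0$ with $\mathcal T_r(g_-(\beta))\ge\beta+t$ on this interval. For a small constant $c>0$, put

$$\beta_j=\min\big\{B_*,\ -1+c\max(0,\log(j/n_0))\big\}.$$

We claim that $B_j\ge\beta_j$ for all $j$. This is trivial for $j\le n_0$. Suppose it holds for $j\le n$. Since $0\le\beta_n-\beta_j\le c\log(n/j)$, (20) and lemma 1 give

$$\hat B_n\ge G(\beta_n,\dots,\beta_n)-Cc-o(1)\ge g_-(\beta_n)-Cc-o(1).$$

The last error is uniform in $\beta_n$. Indeed, by lemma 1 the functions $\beta\mapsto G(\beta,\dots,\beta)$ share a Lipschitz constant, as do their infima over wordings, so it suffices to check a finite net.

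It follows that $B_{n+1}\ge\beta_n+t-Cc-o(1)$. For small $c$ and large $n_0$, this exceeds $\beta_n+c/n\ge\beta_{n+1}$. This proves the claim, and we may take $C_r=e^{2/c}$.

**Part 2.** Since $r<r_-$, there is $\beta\le B_*$ with $\mathcal T_r(g_+(\beta))<\beta$. The prompt has $B_j=-1<\beta$. If $B_j\le\beta$ for all $j\le n$, the upper form of (20) gives $\hat B_n\le g_+(\beta)+o(1)$. Hence, for large $n_0$,

$$B_{n+1}\le\mathcal T_r(g_+(\beta))+o(1)<\beta.$$

By induction, $B_n<B_*$ for all $n$. ∎
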